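# A Short Proof of the Error Bound for Composite Initialization in Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite initialization method of Luo, Lin and Wang estimates a signal from its smallest and largest phaseless measurements. We give a short proof of their error bound for noiseless real Gaussian measurements. The proof counts the measurements in three intervals, applies one Gaussian matrix inequality three times, and takes one inner product in the eigenvector equation. As in the original theorem, the two selected sets must be sufficiently small fractions of the sample. We also use the two standing assumptions of the original analysis and require the stated bound to be positive. Examples show that none of these last three conditions can be omitted.

**Keywords:** phase retrieval; spectral initialization; error bound

## 1. Introduction

Phase retrieval asks for a signal when only the magnitudes of linear measurements are recorded, as happens in crystallography and optical imaging [2]. We consider the noiseless real Gaussian model

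$$b_i=|\langle a_i,x_0\rangle|,\qquad i=1,\dots,m, \tag{1}$$

where $x_0\in\mathbb R^n$ is a unit vector and the $a_i$ are independent $\mathcal N(0,I_n)$ vectors. Non-convex solvers for (1) are usually started from a spectral estimate, and their guarantees depend on its accuracy.

### 1.1. Prior Art

Spectral initializers [3] return an extreme eigenvector of a weighted sum of the matrices $a_ia_i^{\mathrm T}$. The null vector method [4] keeps the smallest measurements, and the maximal correlation method [5] keeps the largest. Zhang et al. [6] use both kinds, with preselected weights of opposite signs. Luo, Lin and Wang [1] let the relative weight depend on the data and obtain the error bound studied here, their Theorem 6.

We know of no proof of that bound other than the one in [1]. It estimates chi-squared quantiles and a truncated second moment in two appendices, and imports a lemma from [5]. It applies Bernstein's inequality, with a norm computed in a third appendix. It then controls an eigenvalue through a theorem of Li and Li [7] before passing to the eigenvector.

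### 1.2. This Work

We reprove the bound under the conditions set out in Section 2, using none of the steps just listed. The argument rests on three observations.

1. The weight of [1] makes the objective vanish at $x_0$. The smallest eigenvalue is therefore nonpositive, and its sign is all that the error bound needs.
2. The two averages that define the weight are controlled by three binomial counts.
3. Given the measurements, the remaining random quantities are extreme singular values of three Gaussian matrices, one of which has a single column.

Several ingredients are not new. The block form of the spectral matrix and the law of its off-diagonal block are as in [1]; the block form also appears in [8]. Conditioning on the coordinate along $x_0$, bounding Gaussian singular values, and locating order statistics by counting all occur in [4]. The angle estimate in Lemma 4 is a one-vector case of the Davis–Kahan $\tan\theta$ theorem [9] (see also [10]), and we prove it directly.

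The new argument also avoids two gaps in [1]. There, an inverse norm is not squared between (38) and (39), and Lemma 2 assumes $T_2\ge c_1n$, which Theorem 6 does not.

### 1.3. Article Organization and Notations

Section 2 recalls the method and the bound, and Section 3 contains the whole proof. Appendix A, which the proof does not use, shows why the side conditions are needed.

We write $\sigma_{\min},\sigma_{\max}$ for extreme singular values and $\lambda_{\min}$ for the smallest eigenvalue. The error is measured by $\operatorname{dist}(x,x_0)=\min_\pm\|x\pm x_0\|$. For a standard normal $g$, let $F(t)=\Pr(|g|\le t)$.

## 2. The Formulation of the Method and Its Error Bound

Relabel the data so that $b_1\le\dots\le b_m$. For positive integers $T_1,T_2$, let $\mathcal I_1$ consist of the first $T_1$ indices and $\mathcal I_2$ of the last $T_2$. Put

$$H_j=\frac1{T_j}\sum_{i\in\mathcal I_j}b_i^2,\qquad M_j=\frac1{T_j}\sum_{i\in\mathcal I_j}a_ia_i^{\mathrm T},\qquad \alpha=\frac{H_1}{H_2},\qquad M=M_1-\alpha M_2 .$$

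The composite estimate $\tilde x$ is a unit eigenvector for the smallest eigenvalue of $M$. Algorithm 1 of [1] computes it by inverse iteration with $M+2\alpha I$.

Set

$$k=n-1,\qquad p_j=T_j/m,\qquad s_j=k/T_j,\qquad L=1-\log p_2,\qquad \rho_0=1/\sqrt{2\pi}.$$

Theorem 6 of [1] involves the quantities

$$
\begin{aligned}
Q&=1.1\,p_1^2L\,\big(4\rho_0^2Ls_1+0.99\,p_1^2s_2\big),\\
R&=\big[4\rho_0^2L(1-1.1\sqrt{s_1})^2-0.99\,p_1^2(1+1.1\sqrt{s_2})^2\big]^2,\\
P&=1-\exp\Big(-\tfrac{mp_1^2}{144}e^{-p_1^2/(2\rho_0^2)}\Big)-e^{-mp_1^2/50}-2e^{-k/200}-e^{-ck/100}-e^{-c_0m}.
\end{aligned}
$$

It asserts that there are absolute constants $c,c_0,c_1,c_2$ for which

$$\operatorname{dist}^2(\tilde x,x_0)\le\frac{RQ}{R-Q}\quad\text{with probability at least }P, \tag{2}$$

provided that $m\ge c_1T_1$, $m\ge c_2T_2$, $T_1>n$ and $m\ge T_1+T_2$.

With the abbreviations

$$\beta=\frac{0.99\,\pi p_1^2}{2L},\qquad u=1-1.1\sqrt{s_1},\qquad v=\sqrt\beta\,(1+1.1\sqrt{s_2}),$$

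we have

$$R=\Big(\frac{2L}{\pi}\Big)^2(u^2-v^2)^2,\qquad Q=\Big(\frac{2L}{\pi}\Big)^2\,0.55\,\pi p_1^2\,(s_1+\beta s_2). \tag{3}$$

Three further conditions are implicit in (2). Section 3.1.2 of [1] assumes $u\ge0$. It also requires a nonnegative spectral gap, whose lower bound enters $R$ as $u^2-v^2$. Together these two standing assumptions say that $v\le u$. Finally, the right side of (2) is a positive number only if $R>Q$. By Appendix A, (2) is false if any one of the three is dropped.

## 3. Theoretical Analysis

Throughout this section we assume

$$m\ge3T_1,\qquad m\ge250\,T_2,\qquad v\le u. \tag{4}$$

The last condition gives $0\le u\le 1$ and $1.21\beta s_2\le1$, and hence

$$T_1\ge1.21k,\qquad p_1^2s_2\le L. \tag{5}$$

We also assume $k\ge400$, since otherwise the probability in Theorem 1 is negative.

We use three textbook inequalities.

* **Chernoff's bound** [11, Theorem 2.1]. If $X$ is binomial with mean $\mu$ and $0<\delta<1$, then $\Pr(X\le(1-\delta)\mu)\le e^{-\delta^2\mu/2}$.
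* **The normal tail** [12]. For $t>0$, we have $1-F(t)\ge\sqrt{2/\pi}\,\frac{t}{1+t^2}\,e^{-t^2/2}$.
* **Gaussian singular values** [13, Theorem II.13]. Let $D$ be an $N\times K$ matrix with independent standard normal entries, and let $t>0$. Each of the following fails with probability at most $e^{-t^2/2}$, the second being asserted for $N\ge K$:

$$\sigma_{\max}(D)\le\sqrt N+\sqrt K+t,\qquad \sigma_{\min}(D)\ge\sqrt N-\sqrt K-t. \tag{6}$$

By rotational invariance, take $x_0=e_1$. Write $a_i=(y_i,d_i)$ with $y_i\in\mathbb R$ and $d_i\in\mathbb R^k$, so that $b_i=|y_i|$. The relabelling and the numbers $H_1,H_2,\alpha$ depend only on the $y_i$. Given the $y_i$, the $d_i$ are therefore still independent standard Gaussian vectors.

Let $D_j$ be the matrix with rows $d_i^{\mathrm T}$, $i\in\mathcal I_j$. Since $H_1-\alpha H_2=0$,

$$M=\begin{bmatrix}0&E^{\mathrm T}\\E&G\end{bmatrix},\qquad E=\sum_{i\in\mathcal I_1}\frac{y_id_i}{T_1}-\alpha\sum_{i\in\mathcal I_2}\frac{y_id_i}{T_2},\qquad G=\frac{D_1^{\mathrm T}D_1}{T_1}-\alpha\frac{D_2^{\mathrm T}D_2}{T_2}. \tag{7}$$

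Section 3.1 bounds $\alpha$, $G$ and $E$. Section 3.2 turns these bounds into an error estimate, and Section 3.3 states the result.

### 3.1. The Components of the Spectral Matrix

#### 3.1.1. Upper Bounds for $H_1$ and $\alpha$

**Lemma 1.** *With probability at least $1-3e^{-k/800}-e^{-mp_1^2/50}$,*

$$H_1\le1.225\,p_1^2\qquad\text{and}\qquad\alpha\le0.99\,\beta. \tag{8}$$

**Proof.** The function $F$ is concave, with $F(0)=0$ and $F(1/2)>0.3825$. Hence $F(t)\ge0.765\,t$ on $[0,1/2]$.

For $r\in\{1/2,1\}$, the number of measurements in $[0,1.4rp_1]$ is thus binomial with mean $\mu\ge1.07\,rT_1\ge0.64k$. By Chernoff's bound with $\delta=0.065$, it is below $rT_1$ with probability at most $e^{-0.002\mu}\le e^{-k/800}$. Outside these two events, the $T_1$ smallest measurements are at most $1.4p_1$, and at least half of them are at most $0.7p_1$. So

$$H_1\le\tfrac12(0.7^2+1.4^2)\,p_1^2=1.225\,p_1^2 .$$

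Next let $t=\sqrt{0.8L}$. Using $1+t^2\le8e^{L/10}$ and $e^{-L}=p_2/e$, we get

$$1-F(t)\ge\frac18\sqrt{\frac{1.6L}{\pi}}\;e^{-L/2}\ge\frac{\sqrt{Lp_2}}{20}\ge2p_2,$$

where the last step uses $L/p_2\ge250(1+\log250)>1600$. The number of measurements above $t$ therefore has mean $\mu\ge2T_2$, and it is below $T_2$ with probability at most $e^{-\mu/8}$. By (5),

$$\frac\mu8\ge\frac{m\sqrt{Lp_2}}{160}\ge\frac{\sqrt{k\cdot mp_1^2}}{200}\ge\min\Big\{\frac k{800},\frac{mp_1^2}{50}\Big\}.$$

Outside this third event, $H_2\ge0.8L$. Consequently $\alpha\le1.225\,p_1^2/(0.8L)\le0.99\beta$. ∎

In the next two lemmas we condition on values of the $y_i$ for which (8) holds. We always apply (6) with $t=\sqrt k/20$, so each application fails with probability at most $e^{-k/800}$.

#### 3.1.2. Lower Bound for $G$

**Lemma 2.** *With conditional probability at least $1-2e^{-k/800}$,*

$$\lambda_{\min}(G)\ge\max\{u^2-v^2,\ 1/484\}.$$

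**Proof.** By (6) and (8),

$$\frac{\sigma_{\min}(D_1)}{\sqrt{T_1}}\ge1-1.05\sqrt{s_1}=u+\frac{1-u}{22},\qquad \frac{\alpha\,\sigma_{\max}^2(D_2)}{T_2}\le0.99\,v^2 .$$

Hence $\lambda_{\min}(G)\ge\big(u+\frac{1-u}{22}\big)^2-0.99v^2$, which is at least $u^2-v^2$. Since $v\le u$, the same expression is also at least

$$\frac{u^2}{100}+\frac{u(1-u)}{11}+\frac{(1-u)^2}{484}\ge\frac{\big(u+(1-u)\big)^2}{484}=\frac1{484}.\qquad∎$$

#### 3.1.3. Upper Bound for $\|E\|$

**Lemma 3.** *With conditional probability at least $1-e^{-k/800}$,*

$$\|E\|^2\le\Big(\frac{\pi}{2L}\Big)^2Q.$$

**Proof.** By (7), $E\sim\mathcal N(0,\tau^2I_k)$, where

$$k\tau^2=k\Big(\frac{H_1}{T_1}+\frac{\alpha^2H_2}{T_2}\Big)=H_1(s_1+\alpha s_2).$$

Applying (6) to the $k\times1$ matrix $E/\tau$ gives $\|E\|\le\tau(1.05\sqrt k+1)\le1.1\,\tau\sqrt k$. By (8), it follows that $\|E\|^2\le1.21\cdot1.225\,p_1^2(s_1+\beta s_2)$. As $1.21\cdot1.225<0.55\pi$, the claim follows from (3). ∎

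### 3.2. The Error of the Eigenvector

**Lemma 4.** *Let $M$ have the block form in (7), with $\lambda_{\min}(G)\ge\gamma>0$. Then*

$$\operatorname{dist}(\tilde x,e_1)\le\|E\|/\gamma .$$

*If also $\|E\|<\gamma$, then $\tilde x$ spans the eigenspace of $M+2\alpha I$ whose eigenvalue is strictly smallest in modulus.*

**Proof.** Let $\lambda=\lambda_{\min}(M)$, so that $\lambda\le e_1^{\mathrm T}Me_1=0$. Choose the sign of $\tilde x$ so that $\tilde x=(\cos\theta,w)$ with $\|w\|=\sin\theta$ and $0\le\theta\le\pi/2$. The lower block of $M\tilde x=\lambda\tilde x$ reads $(G-\lambda I)w=-E\cos\theta$. Its inner product with $w$ gives

$$\gamma\sin^2\theta\le w^{\mathrm T}(G-\lambda I)w\le\|E\|\sin\theta\cos\theta .$$

Therefore $\operatorname{dist}(\tilde x,e_1)=2\sin(\theta/2)\le\tan\theta\le\|E\|/\gamma$.

If $\|E\|<\gamma$, the first row of $M\tilde x=\lambda\tilde x$ gives $|\lambda|\le\|E\|\tan\theta<\gamma$. By interlacing, every other eigenvalue $\lambda'$ of $M$ is at least $\gamma$. Hence $|\lambda+2\alpha|<\lambda'+2\alpha$. ∎

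### 3.3. Main Result

**Theorem 1.** *In the model (1), suppose that $m\ge3T_1$, $m\ge250\,T_2$ and $v\le u$. Then, with probability at least $1-6e^{-k/800}-e^{-mp_1^2/50}$,*

$$\operatorname{dist}^2(\tilde x,x_0)\le\frac{Q}{\max\{R,\ (L/761)^2\}}. \tag{9}$$

*If $R>Q$, then on the same event inverse iteration with $M+2\alpha I$ converges to $\tilde x$, up to sign, from any start not orthogonal to $\tilde x$.*

**Proof.** The conclusions of Lemmas 1–3 hold together with the stated probability. Apply Lemma 4 with $\gamma=\max\{u^2-v^2,1/484\}$. By (3) and $242\pi<761$,

$$\operatorname{dist}^2(\tilde x,x_0)\le\frac{\|E\|^2}{\gamma^2}\le\frac{Q}{(2L\gamma/\pi)^2}\le\frac{Q}{\max\{R,(L/761)^2\}} .$$

If $R>Q$, this chain shows that $\|E\|<\gamma$, and the second part of Lemma 4 gives the convergence. The iteration is defined almost surely, because $\det(M+2\alpha I)$ is a polynomial in the $d_i$ that equals $(2\alpha)^n\neq0$ at the origin. ∎

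**Corollary 1 (Theorem 6 of [1]).** *Suppose that $v\le u$ and $R>Q$. If $m\ge c_1T_1$ and $m\ge c_2T_2$, then (2) holds, where*

$$c_1=3,\qquad c_2=e^{760},\qquad c=10^{-5},$$

*and $c_0>0$ is arbitrary. When $R\ge1$, one may take $c_2=250$.*

**Proof.** Either $L\ge761$ or $R\ge1$, so (9) gives $\operatorname{dist}^2(\tilde x,x_0)\le Q<RQ/(R-Q)$.

It remains to compare probabilities. If $k\le1600$, then $2e^{-k/200}+e^{-ck/100}\ge2e^{-8}+1-16c>1$, so $P<0$ and there is nothing to prove. If $k>1600$, then $6e^{-k/800}\le e^{-ck/100}$, so the probability in Theorem 1 is at least $P$. ∎

The constants are left unspecified in [1], and we have not optimized them. The very large value of $c_2$ serves only to pass from (9) to (2) when $R<1$. Under (4), we have $R\ge1$ whenever $u^2-v^2\ge1/4$.

## 4. Conclusions

In the noiseless real Gaussian model, under the standing assumptions of [1] and with $R>Q$, the error bound for composite initialization follows from four short lemmas. No estimate of the eigenvalue perturbation is needed, and $T_2$ need not be of order $n$. It would be useful to find an equally short argument that gives (2) with a moderate $c_2$ when $R<1$.

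## Appendix A. Necessity of the Side Conditions

Fix any positive constants $c,c_0,c_1,c_2$ and let $n\to\infty$. In each example below, the hypotheses printed in [1] hold for large $n$. Moreover $p_1\to0$ and $mp_1^2\to\infty$, so $P\to1$. Limits and orders of random quantities are in probability.

The empirical distribution function of the $b_i$ is uniformly within $O(m^{-1/2})=o(p_1)$ of $F$. Hence $b_i=\sqrt{\pi/2}\,i/m+o(p_1)$ uniformly for $i\le T_1$, and $H_1/p_1^2\to\pi/6$.

### Appendix A.1. The Condition $R>Q$

Take $T_1=\lceil(1.21+n^{-1/3})k\rceil$, $T_2=k$ and $m=\lceil n^{3/2}\rceil$. Then $u\asymp n^{-1/3}$ and $v=O(n^{-1/2})$, so $v\le u$. By (3), $R/Q\asymp n^{-1/3}$. The right side of (2) is therefore negative.

### Appendix A.2. The Condition $u\ge0$

Let $C=\max\{c_2,2\}$ and $0<\delta<0.1$. Take $T_1=\lceil(1+\delta)k\rceil$, $m=\lceil n^{3/2}\rceil$ and $T_2=\lfloor m/C\rfloor$. Then $u$ has a negative limit, $v\to0$, $Q\to0$, and $R$ has a positive limit. For large $n$ we thus have $u^2\ge v^2$ and $R>Q$, and the right side of (2) is at most $(1+\log C)^2p_1^2$.

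Since $H_2$ is bounded away from zero, $\alpha=O(p_1^2)$. Put $y=(y_i)_{i\le T_1}$. By (6) and (7),

$$G=D_1^{\mathrm T}D_1/T_1+o(1),\qquad E=D_1^{\mathrm T}y/T_1+o(p_1)=O(p_1),$$

and $\lambda_{\min}(G)$ is bounded away from zero. The proof of Lemma 4 then gives $\lambda\to0$ and

$$\tan\theta=\|D_1^{+}y\|+o(p_1),\qquad D_1^+=(D_1^{\mathrm T}D_1)^{-1}D_1^{\mathrm T}.$$

By rotational invariance, $\|D_1^+y\|/\|y\|$ has the law of $\|D_1^+g\|/\|g\|$ for an independent $g\sim\mathcal N(0,I_{T_1})$. The variable $\|D_1^+g\|^2$ is distributed as a ratio $\chi^2_k/\chi^2_{T_1-k+1}$ of independent chi-squared variables [14, Theorem 3.2.12], so it tends to $1/\delta$. Therefore

$$\operatorname{dist}^2(\tilde x,x_0)/p_1^2\to\pi/(6\delta).$$

For small $\delta$, this contradicts (2).

### Appendix A.3. The Condition $u^2\ge v^2$

Take $T_1=2n$, $T_2=1$ and $m=\lceil n^{4/3}\rceil$. Then $u>0$, $Q\to0$ and $R\to\infty$, so the right side of (2) tends to zero. Also $H_2=O(\log n)$, $\|a_m\|^2/n\to1$ and $\|M_1\|=O(1)$. In particular, $\alpha\|a_m\|^2\to\infty$.

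Let $z=a_m/\|a_m\|$. The inequality $\tilde x^{\mathrm T}M\tilde x\le z^{\mathrm T}Mz$ gives

$$1-\langle z,\tilde x\rangle^2\le\frac{\|M_1\|}{\alpha\|a_m\|^2}\to0,\qquad\text{while}\qquad\langle z,x_0\rangle^2=\frac{H_2}{\|a_m\|^2}\to0 .$$

Hence $\operatorname{dist}^2(\tilde x,x_0)\to2$, contradicting (2). This example concerns $\tilde x$, the eigenvector analysed in [1]; in this regime inverse iteration need not converge to it.
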